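# Latency of Decentralized Clustering based on Partial Sums and Counters: a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the decentralized clustering algorithm DeCENTREx of Pastor, Dupraz and Socheleau iterates. In this algorithm, sensors add up copies of each other's partial sums, and a sensor updates its centroid estimate and restarts once its sum has $L$ terms. When the sensors work in lockstep, one iteration costs $\lceil\log_2L\rceil$ messages per sensor. We prove that under standard asynchronous gossip the cost is $\sqrt L$, up to a factor $O(\sqrt{\log L})$, in any network whose size exceeds a fixed power of $L$. In particular, the estimates stay at the first iterate for a time $L^{1/2-o(1)}$. The cause is that old sums are copied as fast as restarts destroy them. The proof rests on a product formula for the birth times of the terms of a sum and on a trace identity. We also solve the mean-field steady state: half of the sensors hold an almost full sum, and the ages of its terms follow a Rayleigh law with mean $\sqrt{\pi L}$.

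## I. Introduction

Sensor networks without a fusion center often have to run an iterative estimator in which every iteration is a ratio of sums over the network. Clustering is one example. Pastor, Dupraz and Socheleau [1] estimate a centroid from measurements $Y_1,\dots,Y_N$ by iterating

$$h_N(x)=\frac{\sum_{n=1}^N w(\|Y_n-x\|^2)\,Y_n}{\sum_{n=1}^N w(\|Y_n-x\|^2)},$$

where the weight $w$ is the p-value of a Wald test. Their approach was later extended to compressed data [2] and to heteroscedastic data [3].

Push-sum [4] and randomized gossip [5] compute such sums in logarithmic time on a complete graph, and successive computations can be kept apart by epoch numbers [6]. The algorithm DeCENTREx of [1] uses a lighter rule. Each sensor adds the partial sums it receives to its own and keeps a counter. When the counter reaches $L$, the sensor computes a new estimate and restarts its sum, without telling anyone. The effect of the time budget is assessed in [1] by simulation, and we know of no analysis of this rule.

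We therefore ask: *how old are the terms from which a sensor computes its estimate, and how many iterations has the network really performed by time $t$?*

A logarithmic latency seems natural. Counters grow exponentially, and the age of information under ordinary gossip on a complete graph is also logarithmic [7]. We show that the latency is instead of order $\sqrt L$, up to a factor $O(\sqrt{\log L})$. A sum contains only $O(\ell^2\log L)$ terms produced by the updates of the last $\ell$ time units, and no term older than $O(\sqrt{L\log L})$. This holds for a finite network started as in [1], whatever the data and the weight function.

The heuristic reason is the following. A restart destroys only one copy of a long sum, and the sensor picks up another as soon as it hears from a sensor that holds one. Long sums and new terms both spread when they meet short sums, so they multiply at the same rate. Since the number of long sums cannot keep growing, this common rate settles at zero. New terms then form a critical branching process, which needs time $\sqrt L$ to reach size $L$.

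The closest earlier work concerns self-organized criticality in mean-field forest-fire and coagulation models [8], [9], [10]. In particular, critical binary trees appear in the equilibrium of Bressaud and Fournier [9]. In those models, merging conserves mass. Here it duplicates mass, the threshold acts on one copy at a time, and we control the ages along the whole trajectory.

Section II sets up the model, and Section III develops the tools. Section IV proves the main result. Section V computes the steady state, and Section VI concludes. Two technical proofs are given in the appendices.

## II. Network model

Sensor $n\in\{1,\dots,N\}$ holds $Y_n\in\mathbb R^d$. The data are arbitrary and fixed, with diameter $R>0$, and $w$ is any function with values in $(0,1]$. We follow the estimation of one centroid. It starts at all sensors from the same point $x_0$, which is one of the measurements.

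A *term* is a pair $\big(w(\|Y_n-x\|^2)Y_n,\ w(\|Y_n-x\|^2)\big)$ created by a sensor $n$ from its current estimate $x$. The *age* of a term is the time elapsed since its creation. For the analysis, each sensor is given a *list* of terms, with repetitions allowed. The sensor itself stores only the sum $(P_n,Q_n)$ of this list and its length $c_n$. At time $0$, each list consists of one *initial term*, created from $x_0$.

The choice of the senders is left open in [1]. We use the asynchronous model of [5]. Each sensor $n$ has an independent Poisson clock of rate $1$. When it rings, a sender $j\neq n$ is drawn uniformly, and we say that the pair $(n,j)$ is *activated*. Time thus counts messages per sensor. At an activation, sensor $j$ is unchanged and sensor $n$ acts as follows.

- If $c_n+c_j<L$, it appends a copy of the list of $j$ to its own.
- If $c_n+c_j\ge L$, it makes an *update*. Its estimate becomes $\widehat\theta=(P_n+P_j)/(Q_n+Q_j)$, and its list is replaced by one term created from $\widehat\theta$. The two lists used in the update form its *batch*.

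In [1], counters restart from $0$ and are increased only by other counters, so that, read literally, they would stay at $0$. We therefore let them count terms. Counting each message as $c_j+1$ instead would give the same process, with $L+1$ in place of $L$.

To count iterations, we give *depth* $0$ to the initial terms. The depth of an update, and of the term it creates, is one plus the lower median of the depths in its batch.

As a benchmark, suppose that every sensor receives exactly one list per synchronous slot. All counters then double at each slot. The depth is the usual iteration number, and it equals $\lfloor t/\lceil\log_2L\rceil\rfloor$ after $t$ slots.

Throughout Sections III and IV, we fix $\kappa\ge1$ and set

$$T=L^\kappa,\qquad \Lambda=LT,\qquad \eta=\Lambda^{-4},\qquad z=\Lambda^{-3/L}.$$

Constants depend only on $\kappa$, and $L$ is assumed large enough.

## III. Theoretical framework

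The update rate depends on the state of the network in a way that we cannot compute. We therefore treat it as an arbitrary input, solve the resulting equation, and derive bounds that hold for every input compatible with the protocol.

### A. A product formula for the birth times

To follow chosen families of terms, we give each term an integer *mark* in $[-L,L]$. A list is summarized by its length $k$ and its total mark $m$.

Consider the arrays $f(k,m)$, $0\le k<L$, $m\in\mathbb Z$, with the $\ell^1$ norm. Let $*$ denote convolution followed by deletion of the entries with $k\ge L$. These arrays form a commutative Banach algebra, whose unit is denoted by $\mathbf 1$.

Let $\sigma^0$ be the law of the initial marks. Let $\sigma_t(m)\ge0$ be the rate per sensor at which terms of mark $m$ are created, and assume that $r(t)=\sum_m\sigma_t(m)\le1$. We regard $\sigma^0$ and $\sigma_t$ as arrays supported on $k=1$ and consider

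$$\dot p_t=p_t*p_t-p_t+\sigma_t,\qquad p_0=\sigma^0. \tag{1}$$

This system is triangular in $k$. It has a unique solution on $[0,T]$, which is nonnegative and vanishes for $k=0$. We write $p_t(k)=\sum_mp_t(k,m)$, and $p_t[\mathcal E]$ for the mass of a set $\mathcal E$ of pairs $(k,m)$.

On $[0,T]$, define

$$\nu=\delta_0+r(u)\,du,\qquad F_t(u)=e^{-(t-u)/2}\,1_{\{u\le t\}},\qquad g_t(u,v)=\int_0^tF_s(u)F_s(v)\,ds,$$

and set

$$\Phi_t(u_1,\dots,u_k)=F_t(u_1)\,g_t(u_1,u_2)\cdots g_t(u_{k-1},u_k)\,F_t(u_k).$$

In particular, $\Phi_t(u)=F_t(u)^2$. Note also that $0\le g_t(u,v)\le e^{-|u-v|/2}$.

**Lemma 1.** *Given $u_1,\dots,u_k$, let $M_1,\dots,M_k$ be independent, where $M_i$ has law $\sigma^0$ if $u_i=0$ and $\sigma_{u_i}/r(u_i)$ otherwise. For $1\le k<L$,*

$$p_t(k,m)=\int\Phi_t(u_1,\dots,u_k)\;\mathbb P[M_1+\dots+M_k=m]\;\nu(du_1)\cdots\nu(du_k). \tag{2}$$

*Proof.* For $k=1$, this is the variation of constants formula. For $k\ge2$, the function $t\mapsto\Phi_t$ is Lipschitz and vanishes for $t\le\max_iu_i$. Since $\partial_tg_t(u,v)=F_t(u)F_t(v)$, we have for almost every $t$

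$$\partial_t\Phi_t(u_1,\dots,u_k)=-\Phi_t(u_1,\dots,u_k)+\sum_{i=1}^{k-1}\Phi_t(u_1,\dots,u_i)\,\Phi_t(u_{i+1},\dots,u_k).$$

The total marks of the two blocks are independent. By Fubini's theorem, the right-hand side of (2) therefore solves (1). ∎

Formula (2) is in the spirit of Kendall's solution of the inhomogeneous birth-and-death process [11] and of contour descriptions of splitting trees [12]. What matters here is that $g_t$ is a Gram kernel. The operator $A_t=\int_0^tF_s\otimes F_s\,ds$ on $L^2(\nu)$ has kernel $g_t$, is positive semidefinite and has finite trace. From (2) and $\dot A_t=F_t\otimes F_t$, we obtain for $1\le k<L$

$$p_t(k)=\langle F_t,A_t^{k-1}F_t\rangle,\qquad \operatorname{tr}A_t^k=k\int_0^tp_s(k)\,ds. \tag{3}$$

### B. Growth rate of short lists

Set

$$\mu(t)=\sum_{k<L}k\,p_t(k),\qquad G(t)=\sum_{k<L}z^kp_t(k).$$

The first quantity is the mean counter. The second is a smoothed fraction of short lists, so that $2G-1$ is the rate at which their terms multiply.

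We call $p$ *admissible up to time $t$* if, for all $u<t$,

$$\|p_u\|\le2,\qquad \tfrac12\le\mu(u)\le L,\qquad r(u)\le4\mu(u)/L. \tag{4}$$

The first two conditions then also hold at $u=t$. The next lemma says that short lists cannot multiply faster than the mean counter grows.

**Lemma 2.** *Let $p$ be admissible up to time $t\le T$, and set $\rho=(2\Lambda)^{1/(L-1)}$. For $0\le u\le v\le t$,*

$$\|A_v\|\le\rho\qquad\text{and}\qquad \exp\int_u^v(2G(s)-1)\,ds\le e\,\frac{\mu(v)}{\mu(u)}.$$

*Proof.* By (3) and (4), $\|A_v\|^{L-1}\le\operatorname{tr}A_v^{L-1}\le2\Lambda$. Since $A_v$ is positive semidefinite, (3) then gives $p_v(k+1)\le\rho\,p_v(k)$ for $1\le k\le L-2$. Thus the counters cannot pile up just below $L$.

Fix a time, and set $S_n=\sum_{k\le n}kp(k)$ and $B_n=\sum_{k\le n}k\rho^k$. The ratio $S_n/B_n$ is a running weighted average of the nonincreasing sequence $p(k)\rho^{-k}$, so it is nonincreasing. Chebyshev's sum inequality gives $B_n\ge\frac n2\sum_{k=0}^n\rho^k$, whence

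$$B_{n+1}=\rho\Big(B_n+\sum_{k=0}^n\rho^k\Big)\le\rho\,(1+2/n)\,B_n.$$

For $L/4\le n\le L-2$, it follows that $S_{n+1}\le\rho e^{8/L}S_n\le S_n/z$, because $\rho^Le^8\le\Lambda^3$. Hence $S_{L-1-j}\ge z^j\mu$ for $j\le L/2$. Consequently,

$$S_{L-1-j}\ge(z^j-z^{L/2})\,\mu\qquad\text{for all }1\le j<L.$$

Equation (1) now yields

$$\dot\mu=2\sum_{j<L}p(j)\,S_{L-1-j}-\mu+r\ \ge\ \big(2G-1-4z^{L/2}\big)\mu.$$

We integrate this inequality and use $4Tz^{L/2}\le1$. ∎

### C. Recent terms and old terms

We first show that a family of terms that were almost all created recently cannot be numerous in a list.

**Lemma 3.** *Let $p$ be admissible up to time $t\le T$. Assume that all marks are $0$ or $1$ and that the initial marks are $0$. Let $\ell\ge1$ and $s=(t-\ell)_+$, and assume that $\int_0^s\sigma_u(1)\,du\le1/\Lambda$. For every $x\ge0$,*

$$p_t[m\ge x]\le4\Lambda^3\exp\Big(-\frac{x}{31\ell^2}\Big).$$

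*Proof.* Set $\epsilon=1/(30\ell^2)$, $a_m=(1+\epsilon)^m-1$ and

$$\Delta(v)=\sum_{k,m}z^ka_m\,p_v(k,m).$$

We have $a_{m+m'}=a_m+a_{m'}+a_ma_{m'}$, and the truncation in $*$ only removes nonnegative terms. Equation (1) therefore gives

$$\dot\Delta\le(2G-1+\Delta)\Delta+\epsilon\,\sigma_v(1),\qquad\Delta(0)=0.$$

By (4), the quantity $\sigma_u(1)\mu(v)/\mu(u)$ is at most $2L\sigma_u(1)$. It is also at most $4$, because $\sigma_u(1)\le r(u)$. We use the first bound before time $s$ and the second one after it. As long as $\int_0^v\Delta\le1$, Lemma 2 gives

$$\Delta(v)\le e^2\epsilon\int_0^v\sigma_u(1)\frac{\mu(v)}{\mu(u)}\,du\le e^2\epsilon\Big(\frac2T+4(v-s)_+\Big).$$

This in turn implies $\int_0^v\Delta\le e^2\epsilon(2+2\ell^2)\le4e^2/30<1$. By continuity, the bound holds up to $v=t$, and so $\Delta(t)\le2$. Finally,

$$z^L(1+\epsilon)^x\,p_t[m\ge x]\le G(t)+\Delta(t)\le4,$$

and $\log(1+\epsilon)\ge1/(31\ell^2)$. ∎

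The bound in the other direction is proved in Appendix A.

**Lemma 4.** *There is a constant $C_0$ such that the following holds with $H=\lceil C_0\sqrt{L\log L}\,\rceil$. Let $p$ be admissible up to time $t\le T$, and let $0\le s\le t-H$. Give mark $1$ to the terms born in $[0,s]$ and mark $0$ to the others. Then $p_t[m\ge1]\le\eta$.*

### D. Finite networks

In the actual network, a *marking rule* gives each initial term a deterministic mark. It gives each later term a mark determined by the birth time, the history and the activated pair. Copies inherit marks.

Let $\widehat p_t(k,m)$ be the fraction of sensors whose list has length $k$ and total mark $m$. Let $\sigma_t(m)$ be the fraction of ordered pairs $(n,j)$, $n\ne j$, whose activation at time $t$ would create a term of mark $m$. We solve (1) path by path with this random input and with $\sigma^0=\widehat p_0$.

**Lemma 5.** *Let $N\ge\Lambda^{36}$ and fix a marking rule. With probability at least $1-e^{-\Lambda}$, the solution $p$ is admissible up to time $T$ and*

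$$\sup_{t\le T}\|\widehat p_t-p_t\|\le\eta.$$

The proof is in Appendix B. A direct Gronwall argument would require $N$ to be exponential in $T$. Lemma 2 is what makes a polynomial size sufficient.

## IV. Latency of DeCENTREx

We can now state the main result. Let $V=\frac1N\sum_nw(\|Y_n-x_0\|^2)$, and fix a unit vector $\omega\in\mathbb R^d$.

**Proposition 1.** *For every $\kappa\ge1$, there is a constant $C$ such that the following holds whenever $L\ge C$ and $N\ge L^C$. Draw a sensor uniformly at random. With probability at least $1-1/L$, every update made by this sensor at a time $t\le L^\kappa$ has the four properties below.*

*(i) Every term of its batch has age at most $C\sqrt{L\log L}$.*

*(ii) For every $\ell\ge1$, its batch contains at most $C\ell^2\log L$ non-initial terms of age at most $\ell$.*

*(iii) Its depth $D$ satisfies*

$$\frac{t}{C\sqrt{L\log L}}\ \le\ D\ \le\ 1+Ct\sqrt{\frac{\log L}{L}}.$$

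*(iv) The new estimate satisfies*

$$\big|\langle\omega,\widehat\theta-h_N(x_0)\rangle\big|\le\frac{CR}{V}\left(\sqrt{\frac{\log L}{L}}+\frac{t^2\log L}{L}\right).$$

*Proof.* We use $O(T)$ marking rules, all fixed in advance, and work on the event $\Omega$ that the conclusion of Lemma 5 holds for each of them. On $\Omega$, a set of $p_t$-mass at most $\eta$ contains a fraction at most $2\eta$ of the lists. We define five defects that a list may have at time $t\le T$ and show that each is rare.

*Defect (a): the list contains a term born at or before time $\lfloor t\rfloor-H$.* By Lemma 4, applied with an integer $s$, at most a fraction $2\eta$ of the lists have this defect.

*Defect (b): for some integer $j\in[1,L]$, the list has at least $C_1j^2\log L$ terms born after time $(\lfloor t\rfloor-j)_+$.* Mark the terms born after this integer time and apply Lemma 3 with $\ell=j+1$. For $C_1$ large enough, the resulting bound is at most $\eta$. The fraction of lists with this defect is thus at most $2L\eta$.

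*Defect (c): the list has at least $L/4$ terms of depth at least $\max(1,\lceil t/\ell_0\rceil)$.* Here $\ell_0=c_0\sqrt{L/\log L}$, where $c_0>0$ is so small that $4\Lambda^3\exp(-L/(124\ell_0^2))\le\eta$.

We prove by induction on $i\ge1$ that, at all times $t\le\min(i\ell_0,T)$, at most a fraction $2\eta$ of the lists have $L/4$ or more terms of depth at least $i$. Give mark $1$ to the terms of depth at least $i$.

For $i=1$, the integral in the hypothesis of Lemma 3, with $\ell=\ell_0$, is zero. For $i\ge2$, a marked term can only be created if at least half of the batch has depth at least $i-1$. One of the two lists then has at least $L/4$ such terms. The induction hypothesis gives $\sigma_u(1)\le4\eta$ for $u\le(i-1)\ell_0$, and $4\eta T\le1/\Lambda$. In both cases, Lemma 3 with $\ell=\ell_0$ and $x=L/4$ proves the claim.

*Defect (d): the list has at least $L/4$ terms of depth less than $\lfloor t/H\rfloor$.* This is impossible for $t<H$.

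We prove by induction on $i\ge1$ that, at all times $t\in[iH,T]$, at most a fraction $4\eta$ of the lists have $L/4$ or more terms of depth less than $i$. Give mark $1$ to the terms that have depth less than $i$ and were born after time $(i-1)H$. In a list without defect (a), every term of depth less than $i$ is marked.

For $i=1$, no term is marked. For $i\ge2$, a marked term can only be created if one of the two lists has at least $L/4$ terms of depth less than $i-1$. The induction hypothesis gives $\sigma_u(1)\le8\eta$ for all $u\le T$. Lemma 3 with $\ell=1$ yields $p_t[m\ge L/4]\le\eta$. Adding the lists with defect (a) proves the claim.

*Defect (e): the initial terms of the list are unrepresentative.* Set $x_1=h_N(x_0)$, $w_n=w(\|Y_n-x_0\|^2)$ and

$$X_n=w_n-V,\qquad X_n'=w_n\langle\omega,Y_n-x_1\rangle/R.$$

Both families lie in $[-1,1]$ and have average $0$ over $n$. The defect is that the sum of $X$ or of $X'$ over the initial terms of the list exceeds $C_2\sqrt{L\log L}$ in absolute value.

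Mark the initial term of sensor $n$ with an integer nearest to $LX_n$, and mark all later terms with $0$. In (2), the total mark is then a sum of fewer than $L$ independent variables. Each is bounded by $L$ and has mean at most $1/2$ in absolute value. By Hoeffding's inequality, the total mark is $O(L^{3/2}\sqrt{\log L})$ outside a set of $p_t$-mass at most $\eta$. Rounding changes the total mark by at most $L/2$. The same argument applies to $X'$. For $C_2$ large enough, at most a fraction $4\eta$ of the lists have this defect.

*Conclusion.* On $\Omega$, the fraction of defective lists never exceeds $3L\eta$. Whenever this bound holds, activations involving a defective list occur at total rate at most $6NL\eta$. The probability that the chosen sensor is the receiver in an activation involving a defective list before time $T$ is therefore at most

$$6TL\eta+O(T)e^{-\Lambda}\le1/L.$$

Consider an update whose two lists have no defect. Property (i) follows from (a). Property (ii) follows from (b) with $j=\lfloor\ell\rfloor+1$, and is trivial if this integer exceeds $L$. Since the batch has at least $L$ terms, (c) and (d) give

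$$\lfloor t/H\rfloor+1\le D\le\max(1,\lceil t/\ell_0\rceil),$$

which implies (iii).

For (iv), property (ii) shows that the batch has $O((1+t^2)\log L)$ non-initial terms. Let $(P,Q)$ be the sum of the batch, and set

$$\delta=C_3\left(\sqrt{\frac{\log L}{L}}+\frac{t^2\log L}{L}\right)$$

with $C_3$ large enough. By (e),

$$Q\ge L(V-\delta),\qquad |\langle\omega,P-Qx_1\rangle|\le RL\delta.$$

If $\delta\le V/2$, this gives $|\langle\omega,\widehat\theta-x_1\rangle|\le2R\delta/V$. If $\delta>V/2$, the same bound holds because $\widehat\theta$ and $x_1$ both lie in the convex hull of the data. ∎

Property (iv) shows that the delay affects the centroids themselves. For $d=2$, the Wald kernel of [1] is $w(u)=e^{-u/4}$. For data drawn from a single cluster $\mathcal N(\theta,I_2)$, the first iterate $h_N(x_0)$ tends to $\theta+(x_0-\theta)/3$. If $N$ is a large fixed power of $L$, then $R=O(\sqrt{\log L})$ and $1/V=O(1)$ in probability. Taking $\omega$ along $x_0-\theta$, we see that a third of the initial error is still present at time $\sqrt L/\log L$.

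## V. Steady state

This section computes exact constants for the stationary solutions of the mean-field equations. Proposition 1 does not rely on these results.

### A. Asynchronous gossip

A steady state is a probability vector $p$ on $\{1,\dots,L-1\}$ that is a constant solution of (1), without marks, for some constant $r$. Summing the equations shows that $r=\sum_{i+j\ge L}p(i)p(j)$, which is indeed the update rate.

Let $n_a(k)$ be the density, at age $a$, of the number of terms per sensor held in lists of length $k$. Taking the first moment of the marks in (1) gives $\partial_an_a=2p*n_a-n_a$, with $n_0=r\delta_1$.

**Proposition 2.** *The steady state is unique and satisfies $p(k)=\frac1k\binom{2k-2}{k-1}r^k$. As $L\to\infty$, the rate $r$ tends to $1/4$, and the counter divided by $L$ converges in law to $\frac12(\delta_0+\delta_1)$. The terms held in lists of length $k$ have mean age*

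$$4^{k-1}\Big/\binom{2k-2}{k-1}\ \sim\ \sqrt{\pi k}.$$

*As $k\to\infty$, their age divided by $\sqrt k$ converges to the Rayleigh law with tail $e^{-x^2/4}$.*

*Proof.* The equations read $p(1)=r$ and $p(k)=\sum_{i+j=k}p(i)p(j)$ for $2\le k<L$. The $p(k)$ are thus the coefficients of $(1-\sqrt{1-4rx})/2$, and normalization determines $r$. For $r=1/4$, all these coefficients together sum to $1/2$, so $r>1/4$.

By Stirling's formula, $p(k)\asymp k^{-3/2}(4r)^k$. From $p(L-1)\le1$, we get $\log(4r)=O(\log L/L)$, so $r\to1/4$. The last $L/\log L$ entries are then all of order $L^{-3/2}(4r)^L$, whence $(4r)^L=O(\sqrt L\log L)$.

For $k\le L/\log L$, we have $p(k)=O(k^{-3/2})$. By dominated convergence, the mass of this range tends to $1/2$. For fixed $\epsilon\in(0,1)$, the range $L/\log L<k\le(1-\epsilon)L$ has mass

$$O\big((L/\log L)^{-1/2}(\sqrt L\log L)^{1-\epsilon}\big)\to0.$$

This proves the limit law of the counter.

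Next, modulo $x^L$,

$$\sum_kn_a(k)x^k=rx\,\exp\big(-a\sqrt{1-4rx}\big).$$

The $j$-th moment of the age in lists of length $k$ is therefore

$$j!\,\frac{[x^{k-1}](1-x)^{-(j+1)/2}}{[x^{k-1}](1-x)^{-1/2}}\ \sim\ 2^j\,\Gamma(1+j/2)\,k^{j/2}.$$

The case $j=1$ gives the mean. The numbers $2^j\Gamma(1+j/2)$ are the moments of the stated Rayleigh law, which they determine. ∎

Two almost full lists meet with probability tending to $1/4$, which is also the limit of $r$. Almost all updates therefore use two such lists. A sensor thus updates once every four messages on average, from terms of mean age about $\sqrt{\pi L}$. For $L=10^4$, this age is about $177$, whereas a lockstep iteration takes $14$ slots. The Rayleigh law is the one classically found for depths in random trees [13].

### B. Synchronous slots with a variable number of messages

The exponent $1/2$ is not specific to Poisson clocks. Suppose that, in each slot, every sensor receives an independent number $J$ of lists, where $J$ is bounded and $\mathbb P[J=1]>0$. Set $f(s)=\mathbb E[s^{1+J}]$.

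The counter generating function of a mean-field steady state satisfies $\gamma(x)=f(\gamma(x))+rx$ modulo $x^L$, with $r>0$. The terms whose age is $a$ slots have generating function $rx\,f'(\gamma(x))^a$.

**Proposition 3.** *Let $s_c\in(0,1)$ solve $f'(s_c)=1$, and set $r_c=s_c-f(s_c)$. In such a steady state, the mean age in lists of length $k<L$ does not depend on $L$. As $k\to\infty$, it is equivalent to*

$$\sqrt{\frac{\pi k}{2r_cf''(s_c)}}.$$

*Proof.* We have $\gamma(x)=y(rx)$ modulo $x^L$, where $y=f(y)+x$ and $y(0)=0$. Since $y'=1/(1-f'(y))$, the mean age equals

$$\frac{[x^{k-1}]\,y'^2}{[x^{k-1}]\,y'}-1.$$

Now $y=x\varphi(y)$, where $\varphi(s)=1/(1-\mathbb E[s^J])$. This function is nonlinear and aperiodic, has nonnegative coefficients, and satisfies $\varphi(0)>0$. The equation $\varphi(s)=s\varphi'(s)$ has the root $s_c$ inside its disc of convergence. Under these conditions, the singular inversion theorem [14, Thm. VI.6] shows that $r_c$ is the only dominant singularity of $y$, that it is of square-root type, and that coefficient transfer applies. Expanding $y-f(y)=x$ at $s_c$ gives

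$$y'(x)\sim\big(2r_cf''(s_c)\big)^{-1/2}(1-x/r_c)^{-1/2}.$$

Coefficient transfer for $y'$ and $y'^2$ gives the result. ∎

## VI. Conclusion & perspectives

Under asynchronous gossip, the counter rule of DeCENTREx needs $L^{1/2+o(1)}$ messages per sensor for each iteration, against $\lceil\log_2L\rceil$ in lockstep. Asynchrony alone is not responsible. With $r=0$, formula (2) gives $p_t(k)=e^{-t}(1-e^{-t})^{k-1}$, so that, without restarts, only a fraction $O(e^{-s})$ of the counters are still below $L$ at time $\log L+s$. The delay comes from mixing old and new terms after uncoordinated restarts. This supports a common restart timer, or the epoch numbers of [6], for any estimator that uses this rule.

Several questions remain open. Our proof takes $N\ge L^{36(\kappa+1)}$, an exponent we have not optimized, and it does not cover the small thresholds simulated in [1]. We have not proved convergence to the steady states of Section V, and we do not know whether the logarithms in Proposition 1(iii) can be removed. Finally, sparse communication graphs would need another method, since the lists of neighbouring sensors are then strongly dependent.

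## Appendix A. Proof of Lemma 4

We use the exponential conjugation method of Davies [15]. We also use the power inequality [16]: if a bounded operator $B$ on a complex Hilbert space satisfies $|\langle\phi,B\phi\rangle|\le b\|\phi\|^2$ for all $\phi$, then $\|B^i\|\le2b^i$ for all $i\ge0$.

Write $A=A_t$ and $F=F_t$, and set $\lambda=\sqrt{\log L/L}\le1/4$. Let $W$ be multiplication by $e^{\lambda(t-u)}$. The operator $B=WAW^{-1}$ has the nonnegative kernel $g_t(u,v)e^{\lambda(v-u)}$. By symmetrization,

$$|\langle\phi,B\phi\rangle|\le\iint g_t(u,v)\cosh(\lambda(u-v))\,|\phi(u)|\,|\phi(v)|\,\nu(du)\nu(dv).$$

Moreover,

$$g_t(u,v)\big(\cosh(\lambda(u-v))-1\big)\le\tfrac12\lambda^2|u-v|^2e^{-|u-v|/4}.$$

Since $\nu\le\delta_0+du$, Schur's test bounds the norm of the operator with this kernel by $c\lambda^2$, where $c$ is an absolute constant. By Lemma 2, we may therefore take $b=\rho+c\lambda^2\le\rho e^{c\lambda^2}$.

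We have $\|F\|\le1$ and $\|WF\|^2\le3$. Bounding $1_{\{m\ge1\}}$ by $m$ in (2), we obtain

$$
\begin{aligned}
p_t[m\ge1]&\le\sum_{i+j\le L-2}\int_{[0,s]}(A^iF)(A^jF)\,d\nu\\
&\le e^{-\lambda H}\sum_{i+j\le L-2}\|B^iWF\|\,\|A^jF\|\\
&\le4L^2\rho^Le^{c\lambda^2L-\lambda H}\ \le\ 4\Lambda^3L^{2+c-C_0}.
\end{aligned}
$$

This is at most $\eta$ when $C_0$ is large enough. ∎

## Appendix B. Proof of Lemma 5

Drawing two sensors with replacement instead of without changes the law of the pair by $2/N$ in $\ell^1$. The transition rules therefore give

$$\widehat p_t=\widehat p_0+\int_0^t(\widehat p_u*\widehat p_u-\widehat p_u+\sigma_u)\,du+\xi_t,$$

where $\xi_t$ is a martingale plus an error of norm at most $2T/N$. The martingale has at most $2L^3$ nonzero coordinates. Each has jumps of size at most $1/N$ and predictable quadratic variation at most $T/N$.

Freedman's inequality, in its continuous-time form [17, App. B], states that a martingale started at $0$, with jumps bounded by $b$ and predictable quadratic variation at most $q$, exceeds $x$ in absolute value at some time with probability at most $2\exp(-x^2/(2(q+bx)))$. We take $x=N^{-1/3}$. Outside an event of probability at most $4L^3\exp(-N^{1/3}/(4T))\le e^{-\Lambda}$, we have

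$$\sup_{t\le T}\|\xi_t\|\le2L^3N^{-1/3}+2T/N\le3\Lambda^{-9}.$$

The rest of the argument is deterministic.

Set $\varepsilon_t=\widehat p_t-p_t$. Let $\tau$ be the infimum of the times $t\le T$ at which $\|\varepsilon_t\|>\eta$, with $\tau=T$ if there is none. The empirical mean counter $\widehat\mu$ lies in $[1,L-1]$, and Markov's inequality gives $r\le2\widehat\mu/L$. Before $\tau$, we have $\|p\|\le1+\eta$ and $|\mu-\widehat\mu|\le1/2$. Hence $p$ is admissible up to time $\tau$.

Set $\beta_u=2p_u+\varepsilon_u-\mathbf 1$, so that $\|\beta_u\|\le4$ for $u<\tau$. Subtracting (1) gives $\varepsilon_t=\xi_t+\int_0^t\beta_u*\varepsilon_u\,du$. Since the algebra is commutative,

$$\varepsilon_t=\xi_t+\int_0^t\exp\Big(\int_u^t\beta_v\,dv\Big)*\beta_u*\xi_u\,du,$$

where the exponential is taken in the algebra.

The array $\exp\big(\int_u^t(2p_v-\mathbf 1)\,dv\big)$ is nonnegative, and the map $f\mapsto\sum_{k,m}z^kf(k,m)$ is submultiplicative on nonnegative arrays. For $u\le t\le\tau$, Lemma 2 therefore gives

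$$\Big\|\exp\int_u^t(2p_v-\mathbf 1)\,dv\Big\|\le z^{-L}\exp\int_u^t(2G(v)-1)\,dv\le2eL\Lambda^3.$$

The remaining factor $\exp\int_u^t\varepsilon_v\,dv$ has norm at most $e^{\eta T}\le2$. Thus, for all $t\le\tau$,

$$\|\varepsilon_t\|\le3\Lambda^{-9}\big(1+16e\Lambda^4\big)\le\eta/2.$$

If $\|\varepsilon_t\|$ exceeded $\eta$ at some time $t\le T$, right-continuity would give $\|\varepsilon_\tau\|\ge\eta$, a contradiction. Hence $\tau=T$, and both claims follow. ∎
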